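\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[square,sort,comma,numbers]{natbib}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bzero}{\boldsymbol{0}}
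\newtheorem{proposition}{Proposition}

\begin{document}

\title{Proximal Distance Algorithms: Exact Complexity and\\ Optimal Tuning Schedules for Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proximal distance algorithm for minimizing a loss $f(\bx)$ over a set $C$ evaluates the proximal map of $f$ only at points of $C$. For closed convex $C$ and two classes of convex losses, we determine exactly the best dimension-free error bound available to any method with this property, whatever its tuning schedule or acceleration scheme. If $f$ is $G$-Lipschitz and a solution lies within distance $R$ of the starting point, then the minimax excess loss after $N$ proximal steps is $GR/(1+\sqrt{d_N})$. Here $d_N\sim 2N^2$ is given by an explicit recurrence. If $f$ is $\mu$-strongly convex and there is a Lagrange multiplier of norm at most $\Lambda$, then the minimax distance to the solution is $\Lambda/(\mu\sqrt{d_N})$. Two new algorithms, each using one projection per iteration, attain these values. For deterministic methods the lower bounds already hold when $C$ is a known hyperplane in dimension $2N+3$. For randomized methods they hold on a flat disc in high dimensions. On a hyperplane, evaluating the proximal map at infeasible points lowers the Lipschitz error to $2^{1-N/2}GR$, so the restriction to feasible points can be exponentially costly. We also show that, on Lipschitz problems, a deterministic method that keeps multiplying its penalty constant by a fixed factor at fixed intervals needs $\Omega(\epsilon^{-2})$ steps to guarantee accuracy $\epsilon$.

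\medskip\noindent
\textit{Math Subject Classifications:} 90C25, 90C60, 65K05
\end{abstract}

\section{Introduction}

Anyone who implements a penalty method must decide how fast to raise the penalty constant and how to accelerate the iterates. These decisions are usually made by experiment, and experiment cannot say how much room for improvement remains. This paper settles the matter, in the worst-case sense and for two classes of convex problems, for the proximal distance algorithms of Keys, Zhou, and Lange \citep{keys}. To minimize a loss $f(\bx)$ over a closed set $C$, these algorithms form the penalized loss $h_\rho(\bx)=f(\bx)+\frac{\rho}{2}\dist(\bx,C)^2$ and majorize the squared distance by a spherical quadratic \citep{chi}. The resulting update is
\begin{equation}
\bx_k \;=\; \prox_{\rho_k^{-1}f}(\by_k) \;=\; \argmin_{\bx}\Big[f(\bx)+\frac{\rho_k}{2}\|\bx-\by_k\|^2\Big]. \label{step}
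\end{equation}
The \emph{anchor} $\by_k$ is the projection onto $C$ of the previous iterate or of a point extrapolated from previous iterates. Tuning schedules and convergence rates are among the open questions of \citep{keys}, and the sequel \citep{landeros} notes that no optimal schedule is known.

However one varies the schedule or the extrapolation, the anchor stays in $C$. We call a method \emph{anchored} if it learns about the loss only through steps (\ref{step}) with $\by_k\in C$ and through the values $f(\bx_k)$. The alternating direction method of multipliers (ADMM) is not anchored, since it shifts the anchor by an estimated Lagrange multiplier. Our goal is to find out exactly what anchored methods can achieve.

Earlier work supplies several benchmarks. Suppose that $f$ and $C$ are convex, that $f$ is $G$-Lipschitz, and that a solution with loss $f_\star$ lies within distance $R$ of the starting point. Then $f[P_C(\bx)]\le h_\rho(\bx)+G^2/(2\rho)$. With the best constant $\rho$, the argument of \citep{keys} therefore bounds the excess loss after $N$ steps by $GR/\sqrt{N}$, and Nesterov acceleration \citep{beck} gives $2GR/(N+1)$. The best anchored guarantee we know of comes from Tran-Dinh \citep{trandinh}, who combines acceleration with a linearly increasing penalty constant. His inequality (16) specializes to $h_{N\rho_1}(\bx_N)\le f_\star+\rho_1R^2/(2N)$ and yields $GR/N$. He also obtains $O(N^{-2})$ bounds on loss and infeasibility under strong convexity. Jiang and Xu \citep{jiang} analyze schedules for a stochastic proximal distance algorithm.

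On the negative side, lower bounds of order $1/N$ are known for sums of unknown functions accessed through proximal maps \citep{woodworth} and for first-order methods facing many linear constraints \citep{ouyang}. These bounds leave the constant open and do not address a single simple constraint known in advance. Exactly matching upper and lower bounds are known for gradient methods \citep{drori,droritaylor,kim,taylor}, for proximal gradient methods \citep{jang,upadhyaya}, and for unconstrained proximal methods with prescribed step sizes \citep{jang}. In our setting the method chooses its own proximal step sizes, and nothing prevents them from being huge.

Our contributions are: a) an anchored algorithm with excess loss at most $GR/(1+\sqrt{d_N})$ on Lipschitz convex problems, where $\sqrt{d_N}\sim\sqrt{2}\,N$, b) an anchored algorithm that comes within $\Lambda/(\mu\sqrt{d_N})$ of the solution for every $N$ at once, when $f$ is $\mu$-strongly convex and has a multiplier of norm at most $\Lambda$, c) proofs that no anchored method, even a randomized one, improves either bound in all dimensions, d) a necessary condition on the tuning schedule of any deterministic anchored method for Lipschitz problems, and e) an exponential separation between deterministic anchored methods and unrestricted proximal methods for Lipschitz losses on a hyperplane.

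Section \ref{sec:derivation} fixes the model and constructs the two algorithms. Sections \ref{sec:convex} and \ref{sec:strong} prove their guarantees, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:examples} applies the theory to common schedules and to projection problems. Section \ref{sec:discussion} records what remains open.

\section{Derivation}
\label{sec:derivation}

Throughout, $f:\mathbb{R}^p\to\mathbb{R}\cup\{\infty\}$ is closed, proper, and convex, $C$ is closed and convex, and the starting point $\bx_0$ belongs to $C$. Infinite values allow constraints to be folded into the domain of the loss, as recommended in \citep{keys}. We write $\bx_\star$ for a minimum point of $f$ over $C$ and $f_\star=f(\bx_\star)$. Standard facts about projections, subgradients, and proximal maps can be found in \citep{bauschke}.

An \emph{$N$-step anchored method} is given $C$, $\bx_0$, and the constants defining the problem class. At step $k=1,\ldots,N$ it selects $\by_k\in C$ and $\rho_k>0$ as arbitrary functions of the earlier answers. It then receives the point $\bx_k$ of equation (\ref{step}) and the value $f(\bx_k)$. When $f$ is strongly convex, we also permit $\rho_k=0$. At the end the method reports a point $\hat{\bx}\in C$. A randomized method may base its choices on a random seed as well; its rules are assumed measurable. Projections and all other computations are free. The model thus covers adaptive schedules, arbitrary extrapolation before projection, and restarts triggered by the values $h_\rho(\bx_k)$.

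We consider two classes of problems.
\begin{description}
\item[$\mathcal{L}(G,R)$:] The loss is $G$-Lipschitz on $\mathbb{R}^p$, and some solution satisfies $\|\bx_\star-\bx_0\|\le R$. The error is $f(\hat{\bx})-f_\star$.
\item[$\mathcal{S}(\mu,\Lambda)$:] The loss is $\mu$-strongly convex, and there is a multiplier $\blambda\in\partial f(\bx_\star)$ with $\|\blambda\|\le\Lambda$ and $\blambda^t(\bc-\bx_\star)\ge0$ for all $\bc\in C$. The error is $\|\hat{\bx}-\bx_\star\|$.
\end{description}
The four constants are positive. Both classes contain problems of every dimension.

One pair of sequences governs both classes. Put $d_0=0$, and for $k\ge1$ define $\theta_k\ge1$ and $d_k$ by
\begin{equation}
(\theta_k-1)(2\theta_k-1)\;=\;d_{k-1},\qquad d_k\;=\;\frac{4\theta_k^3}{2\theta_k-1}. \label{rec}
\end{equation}
Explicitly, $\theta_k=\frac14(3+\sqrt{1+8d_{k-1}})$. Thus $\theta_1=1$, $d_1=4$, $d_2\approx12.39$, and $d_3\approx24.99$.

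\begin{proposition} \label{prop:seq}
We have $\theta_k=k+O(\ln k)$, $d_k>2k^2$, and $d_k\sim2k^2$. For all vectors $\ba$ and $\bb$,
\begin{equation}
-4\theta_k^2\|\ba\|^2+4\theta_k(\theta_k-1)\ba^t\bb\;\le\; d_{k-1}\|\bb\|^2-d_k\|\ba\|^2. \label{square}
\end{equation}
\end{proposition}
\noindent{\bf Proof:} Let $Q(\theta)=(\theta-1)(2\theta-1)$. Then
\[
Q(\theta_{k+1})-Q(\theta_k+1)\;=\;d_k-\theta_k(2\theta_k+1)\;=\;\frac{\theta_k}{2\theta_k-1}\;\in\;(0,1].
\]
The function $Q$ increases on $[1,\infty)$, and $Q'\ge4\theta_k$ on $[\theta_k+1,\infty)$. Hence $1<\theta_{k+1}-\theta_k\le1+1/(4\theta_k)$. This gives $k\le\theta_k\le k+\frac14(1+\ln k)$, and the claims about $d_k$ follow from the last display. The right side of (\ref{square}) minus its left side equals $\frac{\theta_k-1}{2\theta_k-1}\|2\theta_k\ba-(2\theta_k-1)\bb\|^2$. \qed

\medskip
Both algorithms maintain two feasible sequences $\bw_k$ and $\bz_k$, started at $\bw_0=\bz_0=\bx_0$. Each anchor is a convex combination of the two, a device found in Auslender and Teboulle \citep{auslender}. The anchor is then feasible without being projected, and the one projection of the iteration is spent on $\bz_k$.

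\medskip\noindent{\bf Algorithm A.} Choose $a_1>0$, let $a_k=a_{k-1}\theta_k/(\theta_k-1)$ for $k\ge2$, and iterate
\begin{align*}
\by_k&=\frac{(\theta_k-1)\bw_{k-1}+\bz_{k-1}}{\theta_k},\\
\bx_k&=\prox_{\rho_k^{-1}f}(\by_k)\quad\text{with}\quad\rho_k=2\theta_k^2/a_k,\\
\bz_k&=P_C[\bz_{k-1}+2\theta_k(\bx_k-\by_k)],\\
\bw_k&=\frac{(\theta_k-1)\bw_{k-1}+\frac12(\bz_{k-1}+\bz_k)}{\theta_k}.
\end{align*}
The doubled step in the update of $\bz_k$ comes from the optimized gradient method \citep{droriteboulle,kim}. By Proposition \ref{prop:seq}, $\ln a_k=\ln k+O(1)$, so $a_k$ and $\rho_k$ both grow linearly.

\medskip\noindent{\bf Algorithm B.} For a $\mu$-strongly convex loss, iterate
\begin{align*}
\by_k&=\frac{(\theta_k-1)\bw_{k-1}+2\bz_{k-1}}{\theta_k+1},\\
\bx_k&=\prox_{\rho_k^{-1}f}(\by_k)\quad\text{with}\quad\rho_k=\mu(\theta_k^2-1),\\
\bz_k&=P_C\left[\frac{\theta_k^2\bx_k-(\theta_k-1)^2\bw_{k-1}-(\theta_k-1)\bz_{k-1}}{\theta_k}\right],\\
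\bw_k&=\frac{(\theta_k-1)^2\bw_{k-1}+(\theta_k-1)\bz_{k-1}+\theta_k\bz_k}{\theta_k^2}.
\end{align*}
Here $\rho_1=0$, so $\bx_1$ is the unconstrained minimum point of $f$. The schedule grows quadratically and depends on nothing but $\mu$.

In both algorithms $\by_k$ and $\bw_k$ are convex combinations of points of $C$, so the algorithms are anchored. Put $\bn_k=\bw_k-\bx_k$, and note that $\bn_0=\bzero$ and $\dist(\bx_k,C)\le\|\bn_k\|$. The difference between $\bz_k$ and the point whose projection defines it is $2\theta_k\bn_k$ in Algorithm A and $\theta_k\bn_k$ in Algorithm B. The obtuse angle criterion for projections therefore gives
\begin{equation}
\bn_k^t(\bz_k-\bc)\;\le\;0\qquad\text{for all }\bc\in C\text{ and }k\ge0. \label{normal}
\end{equation}

\section{Convergence: Convex Case}
\label{sec:convex}

We begin with an inequality that requires no Lipschitz assumption. In this section and the next, terms carrying the factor $\theta_1-1=0$ are omitted, so $f(\bx_0)$ may be infinite.

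\begin{proposition} \label{prop:energy}
For every $\bx\in C\cap\dom f$ and $k\ge1$, the iterates of Algorithm A satisfy
\begin{equation}
a_k[f(\bx_k)-f(\bx)]+\frac{d_k}{2}\|\bn_k\|^2+\frac12\|\bz_k-\bx\|^2\;\le\;\frac12\|\bx_0-\bx\|^2. \label{energy}
\end{equation}
\end{proposition}
\noindent{\bf Proof:} Set $a_0=0$, abbreviate $\theta=\theta_k$, and let $\bs=\bz_{k-1}-\bz_k$. Then $a_{k-1}=(1-1/\theta)a_k$ and $\by_k-\bx_k=\bn_k+\bs/(2\theta)$. The vector $\bv=\rho_k(\by_k-\bx_k)$ belongs to $\partial f(\bx_k)$. Apply the subgradient inequality at $\bx_{k-1}$ with weight $a_{k-1}$ and at $\bx$ with weight $a_k/\theta$. This gives
\begin{align*}
&a_k[f(\bx_k)-f(\bx)]-a_{k-1}[f(\bx_{k-1})-f(\bx)]\\
&\qquad\le\;\frac{a_k}{\theta}\bv^t[\theta\bx_k-(\theta-1)\bx_{k-1}-\bx]\\
&\qquad=\;(\bs+2\theta\bn_k)^t\Big[\bz_k-\bx+\frac12\bs-\theta\bn_k+(\theta-1)\bn_{k-1}\Big]\\
&\qquad=\;\frac12\|\bz_{k-1}-\bx\|^2-\frac12\|\bz_k-\bx\|^2
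+2\theta\bn_k^t(\bz_k-\bx)+(\theta-1)\bn_{k-1}^t\bs\\
&\qquad\qquad-2\theta^2\|\bn_k\|^2+2\theta(\theta-1)\bn_k^t\bn_{k-1}.
\end{align*}
The third and fourth terms of the last expression are nonpositive by (\ref{normal}). By (\ref{square}), the final two terms sum to at most $\frac12d_{k-1}\|\bn_{k-1}\|^2-\frac12d_k\|\bn_k\|^2$. Hence the left side of (\ref{energy}) is nonincreasing in $k$. At $k=0$ it equals the right side. \qed

\medskip
Because $d_k\ge2\theta_k^2=a_k\rho_k$, inequality (\ref{energy}) implies
\[
h_{\rho_k}(\bx_k)\;\le\; f_\star+\frac{\|\bx_0-\bx_\star\|^2}{2a_k}
\]
whenever a solution exists. This is an $O(k^{-1})$ bound that persists while $\rho_k$ tends to $\infty$. To reach the exact constant for Lipschitz losses, we also exploit the term $\|\bz_k-\bx\|^2$.

\begin{proposition} \label{prop:lip}
Let $\delta=\sqrt{d_N}$. Scale $a_1$ so that $a_N=\delta R/G$, run Algorithm A for $N$ steps, and report $\hat{\bx}=(\delta\bw_N+\bz_N)/(1+\delta)$. On every problem in $\mathcal{L}(G,R)$,
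\[
f(\hat{\bx})-f_\star\;\le\;\frac{GR}{1+\sqrt{d_N}}.
\]
\end{proposition}
\noindent{\bf Proof:} Let $\be=\delta\bn_N+\bz_N-\bx_\star$. Inequality (\ref{normal}) shows that $\|\be\|^2\le d_N\|\bn_N\|^2+\|\bz_N-\bx_\star\|^2$. Thus (\ref{energy}) yields $\delta[f(\bx_N)-f_\star]\le\frac{G}{2R}(R^2-\|\be\|^2)$. Since $\hat{\bx}=(\delta\bx_N+\bx_\star+\be)/(1+\delta)$, convexity and the Lipschitz condition give
\[
(1+\delta)[f(\hat{\bx})-f_\star]\;\le\;\delta[f(\bx_N)-f_\star]+G\|\be\|\;\le\;GR-\frac{G}{2R}(R-\|\be\|)^2.
\]
The right side is at most $GR$. \qed

\section{Convergence: Strongly Convex Case}
\label{sec:strong}

Under strong convexity we subtract from the loss a quadratic centered at the solution, as in the analyses of the triple momentum method \citep{vanscoy} and of Taylor and Drori's optimal gradient method \citep{taylor}. Inequality (\ref{square}) then applies again, with differently scaled arguments.

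\begin{proposition} \label{prop:strong}
On every problem in $\mathcal{S}(\mu,\Lambda)$ and for every $k\ge1$, Algorithm B satisfies
\[
\|\bz_k-\bx_\star\|\;\le\;\frac{\Lambda}{\mu\sqrt{d_k}}\qquad\text{and}\qquad\dist(\bx_k,C)\;\le\;\frac{4\Lambda}{\mu d_k}.
\]
\end{proposition}
\noindent{\bf Proof:} The algorithm commutes with translations, so assume $\bx_\star=\bzero$. The function
\[
\psi(\bx)\;=\;\mu^{-1}[f(\bx)-f_\star]-\tfrac12\|\bx\|^2
\]
is convex and vanishes at $\bzero$. With $\theta=\theta_k$, one of its subgradients at $\bx_k$ is
\[
\bv\;=\;(\theta^2-1)(\by_k-\bx_k)-\bx_k\;=\;(\theta-1)\bz_{k-1}-\theta(\bz_k-\theta\bn_k).
\]
The update of $\bw_k$ also shows that
\[
\theta^2\bx_k-(\theta-1)^2\bx_{k-1}\;=\;(\theta-1)\bz_{k-1}+\theta(\bz_k-\theta\bn_k)+(\theta-1)^2\bn_{k-1}.
\]
Apply the subgradient inequality at $\bx_{k-1}$ with weight $(\theta-1)^2$ and at $\bzero$ with weight $2\theta-1$. It follows that $\theta^2\psi(\bx_k)-(\theta-1)^2\psi(\bx_{k-1})$ is at most the inner product of the last two displays, namely
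\[
(\theta-1)^2\|\bz_{k-1}\|^2-\theta^2\|\bz_k-\theta\bn_k\|^2+(\theta-1)^2\bn_{k-1}^t[\theta(\bz_{k-1}-\bz_k)-\bz_{k-1}+\theta^2\bn_k].
\]
According to (\ref{normal}), $e_k=-\bn_k^t\bz_k$ is nonnegative and $\bn_{k-1}^t(\bz_{k-1}-\bz_k)\le0$. Furthermore,
\[
\|\bz_k-\theta\bn_k\|^2\;=\;\|\bz_k\|^2+2\theta e_k+\theta^2\|\bn_k\|^2\;\ge\;\|\bz_k\|^2+e_k+\theta^2\|\bn_k\|^2.
\]
The inner product is therefore at most
\[
(\theta-1)^2(\|\bz_{k-1}\|^2+e_{k-1})-\theta^2(\|\bz_k\|^2+e_k)-\theta^4\|\bn_k\|^2+\theta^2(\theta-1)^2\bn_k^t\bn_{k-1}.
\]
Bound the final two terms by one quarter of (\ref{square}) with $\ba=\theta\bn_k$ and $\bb=(\theta-1)\bn_{k-1}$. The result is $\theta_k^2F_k\le(\theta_k-1)^2F_{k-1}$ for
\[
F_k\;=\;\psi(\bx_k)+\frac{d_k}{4}\|\bn_k\|^2+\|\bz_k\|^2+e_k.
\]
Since $\theta_1=1$, we conclude that $F_k\le0$ for all $k\ge1$. On the other hand, strong convexity and $\blambda^t\bw_k\ge0$ imply $\mu\psi(\bx_k)\ge\blambda^t\bx_k\ge-\Lambda\|\bn_k\|$. Hence
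\[
\|\bz_k\|^2\;\le\;\frac{\Lambda}{\mu}\|\bn_k\|-\frac{d_k}{4}\|\bn_k\|^2.
\]
Maximizing the right side over $\|\bn_k\|$ proves the first claim. Its nonnegativity proves the second. \qed

\section{Lower Bounds}
\label{sec:lower}

Fix a unit vector $\bu_0$, let $H$ be the hyperplane orthogonal to it, and take $\bx_0=\bzero$. By a \emph{disc} we mean a set $\{\bx\in H:\|\bx\|\le K\}$. Following Nemirovski and Yudin \citep{nemirovski}, we hide the solution in orthonormal directions $\bu_1,\ldots,\bu_{N+1}$ of $H$ that a method can discover only one at a time. The obstacle is that a proximal step with tiny $\rho$ nearly minimizes the loss outright. We overcome it by making the loss fall off in the direction $\bu_0$. A long step from a feasible anchor then leaves $H$ and lands where the undiscovered directions play no role.

Let $\bU=(\bu_0,\ldots,\bu_{N+1})$, and write $\bxi=(\xi_0,\ldots,\xi_{N+1})^t=\bU^t\bx$. A \emph{chain} is a list of affine functions $\ell_j(\bxi)=b_j-\bc_j^t\bxi$ for $0\le j\le N+1$, with $\ell_0$ possibly absent, such that:
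\begin{description}
\item[a)] $\bc_j$ is supported on the coordinates $0,\ldots,j$,
\item[b)] for $1\le k<j\le N+1$, we have $\ell_j(\bxi)\le\max_{i\le k}\ell_i(\bxi)$ whenever $\bxi=\bzeta+\sum_{i\le k}\gamma_i\bc_i$ with all $\gamma_i\ge0$ and $\bzeta$ supported on the coordinates $1,\ldots,k-1$.
\end{description}
The absence of coordinate $0$ from $\bzeta$ reflects the feasibility of the anchor. Given a chain and constants $\mu\ge0$ and $\eta\ge0$, define the loss
\[
f_{\bU,\eta}(\bx)\;=\;\frac{\mu}{2}\|\bx\|^2+\max_j\,[\ell_j(\bU^t\bx)-j\eta].
\]
The second half of the next proposition uses the familiar random rotation argument; compare \citep{woodworth}.

\begin{proposition} \label{prop:hide}
Fix a chain and $\mu\ge0$.
\begin{description}
\item[a)] Let $C=H$ and $p\ge2N+3$. For every deterministic $N$-step anchored method there is a $\bU$ such that the output on $f_{\bU,0}$ satisfies $\bu_{N+1}^t\hat{\bx}=0$.
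\item[b)] Let $C$ be a disc of radius $K$, let $\eta>0$, and let $p$ be large enough in terms of the chain, $K$, and $\eta$. For every randomized $N$-step anchored method there is a $\bU$ such that the output on $f_{\bU,\eta}$ satisfies $|\bu_{N+1}^t\hat{\bx}|\le\eta$ with probability at least $1-\eta$.
\end{description}
\end{proposition}
\noindent{\bf Proof:} Let $f^{(k)}$ be the loss with its maximum restricted to $j\le k$. It depends only on $\bu_0,\ldots,\bu_k$ and never exceeds the full loss. We simulate the method, answering step $k$ with $f^{(k)}$. The stationarity condition for this answer reads
\begin{equation}
\bU^t\bx_k\;=\;\frac{\rho_k}{\mu+\rho_k}\bU^t\by_k+\frac{1}{\mu+\rho_k}\bc, \label{stationary}
\end{equation}
where $\bc$ is a convex combination of the $\bc_i$ with $i\le k$. If $f^{(k)}$ and the full loss agree at $\bx_k$, then $\bx_k$ is also the proximal point of the full loss, and the simulated answer is correct.

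For a), choose $\bu_k$ after seeing $\by_k$, orthogonal to $\bu_0,\ldots,\bu_{k-1}$ and $\by_1,\ldots,\by_k$. Choose $\bu_{N+1}$ in the same way with $\by_{N+1}=\hat{\bx}$. There are at most $2N+2$ orthogonality conditions, so these choices are possible. Now $\bU^t\by_k$ is supported on the coordinates $1,\ldots,k-1$. Equation (\ref{stationary}) and property b) of a chain show that every answer is correct.

For b), draw the frame $\bu_1,\ldots,\bu_{N+1}$ uniformly at random in $H$, independently of the seed. In the simulation, $\by_k$ is a function of the seed and $\bu_1,\ldots,\bu_{k-1}$; again $\by_{N+1}=\hat{\bx}$. Conditional on these quantities, each $\bu_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $p-k$. Hence $\mathrm{E}\,(\bu_j^t\by_k)^2\le K^2/(p-N-1)$. Let $M>0$ bound all $\|\bc_j\|$, and put $\kappa=\min\{\eta,\eta/(2M\sqrt{N+1})\}$. By Markov's inequality, the event
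\[
|\bu_j^t\by_k|\;\le\;\kappa\quad\text{for all}\quad1\le k\le j\le N+1
\]
fails with probability at most $(N+1)^2K^2/[\kappa^2(p-N-1)]$, which is below $\eta$ for large $p$. On this event, the vector (\ref{stationary}) lies within $\eta/(2M)$ of a point $\bxi$ of the form described in property b). At that point $\ell_j-j\eta\le\max_{i\le k}(\ell_i-i\eta)-\eta$ for all $j>k$. Moving a distance $\eta/(2M)$ changes each affine function by at most $\eta/2$, so every answer is again correct. Averaging over the frame produces the required $\bU$. \qed

\medskip
It remains to exhibit chains that match Propositions \ref{prop:lip} and \ref{prop:strong}.

\begin{proposition} \label{prop:lowlip}
If $p\ge2N+3$, then every deterministic $N$-step anchored method has error at least $GR/(1+\sqrt{d_N})$ on some problem in $\mathcal{L}(G,R)$ with $C=H$. For any $\gamma<1$ and all sufficiently large $p$, every randomized $N$-step anchored method has expected error at least $\gamma GR/(1+\sqrt{d_N})$ on some problem in $\mathcal{L}(G,R)$ with $C$ a disc.
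\end{proposition}
\noindent{\bf Proof:} Let $\delta=\sqrt{d_N}$. Define acute angles $\phi_k$ by $\sin^2\phi_k=1/(2\theta_k)$ for $k\le N$ and $\sin^2\phi_{N+1}=1/(1+\delta)$. Define heights $\tau_0>\cdots>\tau_N>0$ by
\[
\tau_N^2\;=\;\frac{R^2}{\delta(1+\delta)},\qquad\tau_k\;=\;\tau_{k-1}\cos^2\phi_k\quad(1\le k\le N).
\]
Take $\mu=0$, $\ell_0=0$, and
\[
\ell_k(\bxi)\;=\;G[(\tau_{k-1}-\xi_0)\cos\phi_k-\xi_k\sin\phi_k],\qquad1\le k\le N+1.
\]
A point $\bxi$ of the form in property b) has $\xi_j=0$ for $j>k$, $\xi_k=\gamma_kG\sin\phi_k$, and $\xi_0\ge\gamma_kG\cos\phi_k$. Thus $\xi_k\le\xi_0\tan\phi_k$, which implies $\ell_k(\bxi)\ge G(\tau_k-\xi_0)/\cos\phi_k$. For $j>k$ it follows that
\[
\ell_j(\bxi)\;=\;G(\tau_{j-1}-\xi_0)\cos\phi_j\;\le\;G\max\{\tau_k-\xi_0,0\}\;\le\;\max\{\ell_k(\bxi),\ell_0(\bxi)\}.
\]
We therefore have a chain.

For every $\eta\ge0$, the loss $f_{\bU,\eta}$ is nonnegative and $G$-Lipschitz. It vanishes at $\bx_\star=\sum_{k=1}^{N+1}r_k\bu_k$, where $r_k=\tau_{k-1}\cot\phi_k$. For $k\le N$, recurrence (\ref{rec}) gives
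\[
d_k\tau_k^2\;=\;\theta_k(2\theta_k-1)\tau_{k-1}^2\;=\;d_{k-1}\tau_{k-1}^2+(2\theta_k-1)\tau_{k-1}^2\;=\;d_{k-1}\tau_{k-1}^2+r_k^2.
\]
Since $r_{N+1}^2=\delta\tau_N^2$, summation yields $\|\bx_\star\|^2=(\delta^2+\delta)\tau_N^2=R^2$. Hence the problem belongs to $\mathcal{L}(G,R)$, whether $C$ is $H$ or the disc of radius $R$. Any output $\hat{\bx}\in H$ satisfies
\[
f_{\bU,\eta}(\hat{\bx})\;\ge\;G\tau_N\cos\phi_{N+1}-G|\bu_{N+1}^t\hat{\bx}|-(N+1)\eta,
\]
and $\tau_N\cos\phi_{N+1}=R/(1+\delta)$. Now apply Proposition \ref{prop:hide}, with $\eta=0$ in the deterministic case and $\eta$ small in the randomized case. \qed

\begin{proposition} \label{prop:lowstrong}
Let $\gamma<1$. If $p\ge2N+3$, then every deterministic $N$-step anchored method has error at least $\gamma\Lambda/(\mu\sqrt{d_N})$ on some problem in $\mathcal{S}(\mu,\Lambda)$ with $C=H$. For all sufficiently large $p$, the same bound holds for the expected error of every randomized $N$-step anchored method, with $C$ a disc.
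\end{proposition}
\noindent{\bf Proof:} Dividing the loss, $\Lambda$, and the penalty constants by $\mu$ reduces the problem to $\mu=1$. In this proof only, start recurrence (\ref{rec}) from a small $d_0>0$, so that every $\theta_k>1$. Because $d_N$ is continuous in $d_0$, it suffices to prove the claim for the modified sequence.

Put $s_N=\Lambda^2/d_N$ and $s_{k-1}=s_k\theta_k/(\theta_k-1)$. Define positive numbers $r_k$ and $g_k$ by
\[
r_k^2=s_{k-1}/\theta_k\quad(k\le N),\qquad r_{N+1}^2=s_N,\qquad g_k^2=d_{k-1}s_{k-1}\quad(k\le N+1).
\]
Then $\sum_{j\ge k}r_j^2=s_{k-1}$ and $g_{N+1}=\Lambda$. For $k\le N$, recurrence (\ref{rec}) gives $g_k^2=\theta_k(2\theta_k-1)s_k$ and $g_{k+1}=2\theta_kg_k/(2\theta_k-1)$. The $g_k$ thus increase, and
\begin{equation}
g_k(g_{k+1}-g_k)\;=\;\theta_ks_k\;=\;\theta_k(\theta_k-1)r_k^2. \label{balance}
\end{equation}
Omit $\ell_0$, and let $\ell_k(\bxi)=-\bc_k^t\bxi$ with
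\[
\bc_k\;=\;(g_k,\;r_1,\ldots,r_{k-1},\;s_{k-1}/r_k,\;0,\ldots,0)^t,\qquad1\le k\le N+1.
\]
The entry $s_{k-1}/r_k$ equals $\theta_kr_k$ for $k\le N$ and $r_{N+1}$ for $k=N+1$. For $j>k$, the difference $\bc_j-\bc_k$ vanishes on the coordinates $1,\ldots,k-1$. It is therefore orthogonal to the vector $\bzeta$ of property b). Moreover, $\bc_i^t(\bc_j-\bc_k)=g_i(g_j-g_k)\ge0$ for $i<k$, and by (\ref{balance})
\[
\bc_k^t(\bc_j-\bc_k)\;=\;g_k(g_j-g_k)-\theta_k(\theta_k-1)r_k^2\;\ge\;0.
\]
Hence $\ell_j\le\ell_k$ at all points described in property b), and we have a chain.

At $\bx_\star=\sum_{k=1}^{N+1}r_k\bu_k$, every $\ell_k$ equals $-\sum_{j<k}r_j^2-s_{k-1}=-s_0$. In particular $\ell_{N+1}$ attains the maximum, so $\bx_\star-\bU\bc_{N+1}=-\Lambda\bu_0$ is a subgradient of $f_{\bU,0}$ at $\bx_\star$. This vector is orthogonal to $H$. Thus $\bx_\star$ is the solution, and the problem belongs to $\mathcal{S}(1,\Lambda)$. Part a) of Proposition \ref{prop:hide} now gives $\|\hat{\bx}-\bx_\star\|\ge r_{N+1}=\Lambda/\sqrt{d_N}$.

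For the randomized claim, let $\bx_\eta$ minimize $f_{\bU,\eta}$ over $H$. Since $0\le f_{\bU,0}-f_{\bU,\eta}\le(N+1)\eta$, strong convexity gives $\|\bx_\eta-\bx_\star\|^2\le2(N+1)\eta$. For small $\eta$, the point $\bx_\eta$ lies in the disc of radius $\sqrt{s_0}+1$. As the loss is finite, some subgradient $\bx_\eta-\bU\bc$ is orthogonal to $H$, where $\bc$ is a convex combination of the $\bc_k$. Its norm is the corresponding convex combination of the $g_k$ and is at most $\Lambda$. The perturbed problem on the disc therefore belongs to $\mathcal{S}(1,\Lambda)$. By part b) of Proposition \ref{prop:hide}, the error is at least $r_{N+1}-\eta-\sqrt{2(N+1)\eta}$ with probability at least $1-\eta$. Taking $\eta$ small finishes the proof. \qed

\medskip
Propositions \ref{prop:lip}, \ref{prop:strong}, \ref{prop:lowlip}, and \ref{prop:lowstrong} identify the minimax errors of $N$-step anchored methods, deterministic or randomized, as
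\[
\frac{GR}{1+\sqrt{d_N}}\;\;\text{on }\mathcal{L}(G,R)\qquad\text{and}\qquad\frac{\Lambda}{\mu\sqrt{d_N}}\;\;\text{on }\mathcal{S}(\mu,\Lambda).
\]

The two chains just constructed ignore the penalty constants. An adversary who watches them can punish a poor schedule. Fix an accuracy $0<\epsilon<GR/6$, put $T=GR/(6\epsilon)$ and $\bar\rho=G^2/(9\epsilon)$, and assign to a step with constant $\rho$ the weight
\[
\omega(\rho)\;=\;\begin{cases}0&\rho\le\bar\rho/2\\ \max\{\sqrt{\bar\rho/\rho},\;1/T\}&\rho>\bar\rho/2.\end{cases}
\]

\begin{proposition} \label{prop:schedule}
Let $p\ge2N+3$. Suppose a deterministic $N$-step anchored method has error below $\epsilon$ on every problem in $\mathcal{L}(G,R)$ with $C=H$. Then on some such problem its schedule satisfies
\begin{equation}
\sum_{k=1}^N\omega(\rho_k)\;>\;T-\frac1T. \label{budget}
\end{equation}
\end{proposition}
\noindent{\bf Proof:} Put $g=G/3$ and $b=\epsilon/g$, so that $g=b\bar\rho$ and $R=2bT$. We build a maximum of affine functions while the method runs. Begin with the function $-g\xi_0$ and a level $\beta=2b$. If $\omega(\rho_k)=0$, step $k$ changes nothing. Otherwise, choose a unit vector $\bu_k$ orthogonal to all earlier directions and to $\by_1,\ldots,\by_k$, and add the function
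\[
g(\beta-\sigma_k\xi_k-2\xi_0),\qquad\text{where}\quad\sigma_k\;=\;[T\omega(\rho_k)]^{-1/2}\;\le\;1.
\]
Then lower $\beta$ by $g\sigma_k^2/\rho_k$. Since $\bar\rho/\rho_k\le\omega(\rho_k)^2$, this decrease is at most $b\,\omega(\rho_k)/T$. In either case, answer step $k$ with the maximum of the functions added so far.

Halt just before the first step that would raise the total weight above $T-1/T$, or after step $N$ if there is no such step. At that time $\beta\ge b$. Add a last function of the same form with slope $\sigma=1$. Its direction is chosen orthogonal to the earlier directions, to the anchors already answered, and to the output if there is one. Let $f$ be the maximum of all the functions.

The Lipschitz constant of $f$ is at most $\sqrt5\,g\le G$. On $H$ we have $f\ge0$, with equality at $\sum_k(2b/\sigma_k)\bu_k$, where the sum runs over all added directions. The squared norm of this point is at most $4b^2[T(T-1/T)+1]=R^2$. Hence the problem belongs to $\mathcal{L}(G,R)$.

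To check that the answers are correct for $f$, let $\beta'$ be the level after step $k$. Stationarity shows that $\bx_k$ has $\xi_0\ge g/\rho_k$ and is orthogonal to all later directions. Every later function is thus at most $g(\beta'-2\xi_0)$ at $\bx_k$. If $\omega(\rho_k)=0$, then $\xi_0\ge2b\ge\beta'$, and this value is at most $-g\xi_0$. Otherwise stationarity gives $\xi_k\le g\sigma_k/\rho_k$, so the function added at step $k$ is at least $g(\beta'-2\xi_0)$ at $\bx_k$. In both cases the later functions leave the maximum at $\bx_k$ unchanged, and the answer is correct.

If all $N$ steps were answered, the last function would force $f(\hat{\bx})\ge gb=\epsilon$, contrary to hypothesis. The construction therefore halted early, and (\ref{budget}) holds when the method is run on $f$. \qed

\medskip
Our last proposition shows that on a hyperplane the difficulty is caused by the feasibility of the anchors. Its proof is ordinary bisection on a Lagrange multiplier.

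\begin{proposition} \label{prop:bisect}
If anchors may be chosen anywhere in $\mathbb{R}^p$, then $N$ proximal steps suffice for error at most $2^{1-N/2}GR$ on every problem in $\mathcal{L}(G,R)$ with $C=H$.
\end{proposition}
\noindent{\bf Proof:} Let $\bx(\nu)=\prox_{\rho^{-1}f}(\nu\bu_0/\rho)$. This map is $\rho^{-1}$-Lipschitz in $\nu$ and satisfies $\|\bx(\nu)-\nu\bu_0/\rho\|\le G/\rho$. Hence $\bu_0^t\bx(-G)\le0\le\bu_0^t\bx(G)$. The $N$th bisection midpoint $\nu_N$ lies within $2^{1-N}G$ of a root $\nu_\star$ of $\bu_0^t\bx(\nu)$. The point $\bx(\nu_\star)$ minimizes $f(\bx)+\frac\rho2\|\bx\|^2$ over $H$, so its loss is at most $f_\star+\frac12\rho R^2$. Consequently,
\[
f(P_H[\bx(\nu_N)])-f_\star\;\le\;\frac{\rho R^2}{2}+\frac{2^{1-N}G^2}{\rho}.
\]
Now take $\rho=2^{1-N/2}G/R$. \qed

\section{Examples}
\label{sec:examples}

\subsection{Geometric and Power Schedules}

Most experiments in \citep{keys} multiply $\rho$ by a factor $r>1$ every $m$ iterations. For such a schedule, the terms $\sqrt{\bar\rho/\rho_k}$ with $\rho_k>\bar\rho/2$ sum to at most $\sqrt2\,m/(1-r^{-1/2})$. Inequality (\ref{budget}) then requires
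\[
N\;>\;T^2-\frac{\sqrt2\,mT}{1-r^{-1/2}}-1,\qquad T=\frac{GR}{6\epsilon}.
\]
For fixed $r$ and $m$, no deterministic rule for choosing anchors can therefore beat the order $\epsilon^{-2}$ on $\mathcal{L}(G,R)$. This is the order of the unaccelerated algorithm with a well-chosen constant $\rho$. Capping the schedule at $\rho_{\max}$ helps only if the cap is tied to the accuracy, because all weights vanish once $\epsilon\le G^2/(18\rho_{\max})$.

Next consider $\rho_k=\rho_1k^a$ with $\rho_1$ and $a$ fixed, and suppose $N=O(1/\epsilon)$. If $a<1$, then $\rho_N=o(\bar\rho)$, and all weights vanish for small $\epsilon$. If $a>1$, then the weights sum to $o(T)$. Among power laws, only linear growth is compatible with the optimal order on $\mathcal{L}(G,R)$.

\subsection{Projection onto an Intersection}

To project a point $\bv$ onto the intersection of closed convex sets $S$ and $C$, let $f(\bx)$ equal $\frac12\|\bx-\bv\|^2$ on $S$ and $\infty$ elsewhere. Then $\mu=1$, and the proximal step of Algorithm B becomes
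\[
\bx_k\;=\;P_S[\by_k+\theta_k^{-2}(\bv-\by_k)].
\]
Each iteration projects once onto each set, and there is nothing to tune. Suppose $S$ contains a ball of radius $r$ around a point $\bc\in C$. The subdifferential sum rule then supplies a multiplier $\blambda$. If it is nonzero, the subgradient inequality at $\bc+r\blambda/\|\blambda\|$ shows that $\|\blambda\|\le(\|\bc-\bv\|+r)^2/(2r)$.

In the closest kinship matrix problem of \citep{keys}, $\bv$ is a symmetric matrix $\bY$, $S$ is the positive semidefinite cone, and $C$ consists of the nonnegative symmetric matrices with diagonal entries $\frac12$. We can take $\bc=\frac12\bI$ and $r=\frac12$. Proposition \ref{prop:strong} then applies in the Frobenius norm with $\Lambda=(\|\bY-\frac12\bI\|_F+\frac12)^2$.

\subsection{Several Constraint Sets}

For closed convex sets $C_1,\ldots,C_m$ and positive weights $\alpha_i$ summing to 1, the algorithms of \citep{keys} average the separate projections. Pierra's product space \citep{pierra} brings this case within our framework. Equip $(\mathbb{R}^p)^m$ with the inner product $\sum_i\alpha_i\bx_i^t\by_i$ and the constraint set $C_1\times\cdots\times C_m$. Let the loss equal $f(\bx)$ at $(\bx,\ldots,\bx)$ and $\infty$ elsewhere. Its proximal map sends $(\by_1,\ldots,\by_m)$ to $m$ copies of $\prox_{\rho^{-1}f}(\sum_i\alpha_i\by_i)$.

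Propositions \ref{prop:energy} and \ref{prop:strong} carry over because they permit infinite values. For instance, suppose $f$ is $\mu$-strongly convex and $\sum_i\blambda_i\in\partial f(\bx_\star)$, where $\blambda_i^t(\bc-\bx_\star)\ge0$ on $C_i$. The vectors $\blambda_i/\alpha_i$ form a multiplier in the product space, and the blocks $\bz_{ki}\in C_i$ of Algorithm B satisfy
\[
\sum_{i=1}^m\alpha_i\|\bz_{ki}-\bx_\star\|^2\;\le\;\frac{1}{\mu^2d_k}\sum_{i=1}^m\frac{\|\blambda_i\|^2}{\alpha_i}.
\]

\section{Discussion}
\label{sec:discussion}

On Lipschitz convex problems we now know how far anchored methods can be pushed. Asymptotically, the standard guarantee for Nesterov acceleration at the best fixed $\rho$ can be divided by $2\sqrt2$, and the guarantee derived from \citep{trandinh} by $\sqrt2$. No schedule, extrapolation rule, or randomization gains more. Algorithm A needs $N$ and the ratio $G/R$ to attain the exact constant. Algorithm B needs only $\mu$ and is minimax optimal on its class at every iteration.

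Propositions \ref{prop:lowlip} and \ref{prop:bisect} also locate the obstacle to further progress. Under a single linear equation, deterministic anchored methods need on the order of $GR/\epsilon$ steps, while a method that shifts its anchor by a multiplier needs $O[\ln(GR/\epsilon)]$. Breaking our bounds on these classes requires information about the loss that feasible anchors do not provide. Multiplier shifts are one source. Gradient or Newton steps at infeasible points, which also appear in \citep{keys}, likewise fall outside our model.

These are worst-case statements in dimensions that grow with $N$. We have run no numerical experiments, and geometric schedules may well be effective on particular problems at moderate accuracy. Several questions remain open. Our hard constraint sets have empty interior. A set with a thick interior admits anchors that imitate a multiplier shift, and it would be useful to know how the minimax error depends on that thickness. We have not determined the exact constants for smooth losses. Finally, both algorithms rely on the convexity of $C$ to keep their anchors feasible, so sparsity sets and Stiefel manifolds will require different ideas.

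\end{document}
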